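# A short proof of weak Pareto optimality for blockwise coordinate descent in integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blockwise coordinate descent improves a solution of an integer program by re-optimizing one group of variables at a time. Jäger and Schöbel proved that a solution which no block can improve is weakly Pareto optimal, provided that the objective is linear, every variable lies in equally many blocks, and a single linear inequality is the only constraint linking variables with different block memberships.

In this paper we prove their theorem with one sum and the pigeonhole principle. The proof covers all additively separable objectives. We also show that, for nonempty blocks, the conclusion holds for all such programs exactly if the blocks admit a fractional partition of the variables. As a supplement, we derive their result on matroids with all two-element blocks by a classical argument, under a tie-breaking rule which cannot be omitted.

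## 1 Introduction and Literature

Optimizing over a few variables while the others stay fixed is an old technique. For continuous problems it was studied by Hildreth [Hil57], Warga [War63] and Tseng [Tse01], among others. Jäger and Schöbel [JS18, JS20] analyzed it for integer programs with possibly overlapping blocks. Their main result, Theorem 22 of [JS18], gives conditions under which blockwise optimality implies weak Pareto optimality. We reprove it in full as Theorem 5. Our comparisons refer to the proof in the preprint [JS18], which is the only one known to us; of the journal version [JS20] we have seen only the abstract.

Their proof decomposes the *difference* of two solutions into block moves and then estimates whether one of these moves fits into the remaining slack. We use the same moves and the same count of incidences, but average the *points* to which the moves lead. This average lies on the segment between the two solutions, so no estimate of the slack is needed. Adding up budget inequalities in this way is familiar from the proof of the first welfare theorem by Arrow [Arr51] and Debreu [Deb51].

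Related questions arise in continuous games with a shared constraint. Kulkarni [Kul19] showed that their equilibria can be arbitrarily poor in total utility, and Hall, Nax and Bolognani [HNB26] discuss how to select among them. The weights in our Theorem 9 are the balancing weights of Bondareva [Bon63] and Shapley [Sha67], and we obtain them from linear programming duality as they do. That locally optimal solutions in matroids are globally optimal is well known. The argument we use for it is the one behind the greedy algorithm, due to Rado [Rad57], Gale [Gal68] and Edmonds [Edm71], and we claim no novelty for it.

## 2 Problem definition

The setting and terminology are those of [JS18]. Let

$$(P)\qquad \min\{f(x) : x\in\mathfrak X\},\qquad \mathfrak X\subseteq\mathbb Z^n,$$

and let $\mathfrak J=\{I_1,\dots,I_p\}$ be a family of *blocks* whose union is $\{1,\dots,n\}$. We write $x_{+j}$ for the entries of $x$ with index in $I_j$, and $x_{-j}$ for the other entries.

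Grouping together the indices that belong to exactly the same blocks gives the *induced partition* $K_1,\dots,K_q$. Each class $K_\ell$ is either contained in a given block or disjoint from it. The function $f$ is *additively separable* if $f(x)=\sum_{\ell=1}^q g_\ell(x_{K_\ell})$ for some functions $g_\ell$. Every linear function is of this kind. The objective of block $j$ is then

$$f_j(x_{+j}):=\sum_{\ell:\,K_\ell\subseteq I_j} g_\ell(x_{K_\ell}),$$

so $f-f_j$ depends on $x_{-j}$ only.

**Algorithm BCD** starts from a feasible $x$ and works in rounds. In each round, for $j=1,\dots,p$, it replaces $x_{+j}$ by an optimal solution of P with $x_{-j}$ fixed. It stops after a round without improvement. We add the following *tie rule*: if the current $x_{+j}$ is already optimal, it is kept. This rule matters only for statements about the algorithm, not for Theorems 5 and 9.

## 3 Properties of the resulting solutions

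### 3.1 Notions of optimality

**Definition 1.** A point $x\in\mathfrak X$ is *blockwise optimal* if $f(x)\le f(z)$ whenever $z\in\mathfrak X$ and $z_{-j}=x_{-j}$ for some $j$.

Under the tie rule, the last round of Algorithm BCD leaves $x$ unchanged. Hence its output is blockwise optimal.

**Definition 2.** Let $f$ be additively separable. A point $x\in\mathfrak X$ is *weakly Pareto optimal* if for every $y\in\mathfrak X$ there is a $j$ with $f_j(x_{+j})\le f_j(y_{+j})$.

When blocks overlap, even a global optimum can fail to have this property.

**Example 3.** For $a\in\mathbb R^n$ consider

$$(P_a)\qquad \min\{-a^\top x : a^\top x\le 0,\ x\in\{0,1\}^n\}.$$

The point $0$ is always optimal. Take $a=(-1,2,-1)$, $I_1=\{1,2\}$ and $I_2=\{2,3\}$. The feasible point $(1,1,1)$ lowers both block objectives from $0$ to $-1$, so $0$ is not weakly Pareto optimal.

### 3.2 Blockwise optimality and weak Pareto optimality

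The following condition from [JS18] excludes the blocks of Example 3.

**Definition 4.** $\mathfrak J$ has *uniform structure* if every index, or equivalently every class $K_\ell$, lies in the same number $\pi$ of blocks.

For linear $f$, the next statement is Theorem 22 of [JS18].

**Theorem 5.** *Let $\mathfrak J$ have uniform structure, let $f$ be additively separable, and let*

$$\mathfrak X=\{x\in\mathbb Z^n : a^\top x\le b,\ \ G_\ell(x_{K_\ell})\le 0\ \text{ for }\ell=1,\dots,q\}$$

*with $a\in\mathbb R^n$, $b\in\mathbb R$ and arbitrary vector-valued functions $G_\ell$. Then every blockwise optimal solution is weakly Pareto optimal.*

*Proof.* Let $x$ be blockwise optimal, let $y\in\mathfrak X$, and put $z^j:=(y_{+j},x_{-j})$. In each coordinate, $\pi$ of the points $z^1,\dots,z^p$ take their entry from $y$ and the other $p-\pi$ take it from $x$. Thus

$$\sum_{j=1}^p a^\top z^j=\pi\,a^\top y+(p-\pi)\,a^\top x\le pb,$$

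so $a^\top z^j\le b$ for some $j$. This $z^j$ is feasible, since on each class $K_\ell$ it equals $x$ or $y$. Blockwise optimality now gives

$$0\le f(z^j)-f(x)=f_j(y_{+j})-f_j(x_{+j}).\qquad\square$$

The proof uses only the definitions. It dispenses with the following steps of the proof in [JS18]:

- expressing $f_j$ through vectors padded with zeros, which requires $f$ to be linear;
- introducing the auxiliary bound $\beta=\max\{0,a^\top(y-x)\}$;
- bounding $p/\pi$ times the smallest block increment by $\beta$, and then removing this factor by a sign argument;
- recovering feasibility from $a^\top x+\beta=\max\{a^\top x,a^\top y\}$.

What remains is the count of incidences. Section 3.3 shows that a weighted count of this kind is equivalent to the conclusion of the theorem.

**Corollary 6.** *Under the assumptions of Theorem 5, if Algorithm BCD with the tie rule terminates, then its output is weakly Pareto optimal.*

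The word "weakly" is needed here, and hence also in Corollary 23 of [JS18]. The abstract of [JS20] includes it.

**Example 7.** Minimize $-x_2$ subject to $x_1+x_2\le1$ and $x\in\{0,1\}^2$, with blocks $\{1\}$ and $\{2\}$. The point $(1,0)$ is blockwise optimal. The point $(0,1)$ is equally good for the first block and strictly better for the second.

### 3.3 Blocks without uniform structure

We now determine for which families of blocks the conclusion of Theorem 5 holds.

**Definition 8.** A *fractional partition* for $\mathfrak J$ consists of weights $\lambda_1,\dots,\lambda_p\ge0$ with $\sum_{j:\,i\in I_j}\lambda_j=1$ for every index $i$.

Uniform structure gives the weights $\lambda_j=1/\pi$. The family $\{1,2\},\{1,3\},\{1,4\},\{2,3,4\}$ is not uniform, but it has the fractional partition $\frac13,\frac13,\frac13,\frac23$.

**Theorem 9.** *If all blocks are nonempty, the following are equivalent.*

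*(i) $\mathfrak J$ admits a fractional partition.*

*(ii) For all additively separable $f$ and $h$, all $b\in\mathbb R$ and all $G_\ell$, every blockwise optimal solution of*

$$\min\{f(x): x\in\mathbb Z^n,\ h(x)\le b,\ G_\ell(x_{K_\ell})\le0\ \text{ for }\ell=1,\dots,q\}$$

*is weakly Pareto optimal.*

*(iii) For every $a\in\mathbb R^n$, the point $0$ is weakly Pareto optimal for $P_a$.*

*Proof.* (i) ⇒ (ii). Define $x$, $y$ and $z^j$ as in the proof of Theorem 5, and let $\Lambda:=\sum_j\lambda_j\ge1$. For each class $K_\ell$, the blocks containing it have total weight $1$ and the others have total weight $\Lambda-1$. Summing $h$ class by class gives

$$\sum_{j=1}^p\lambda_j\,h(z^j)=h(y)+(\Lambda-1)\,h(x)\le\Lambda b .$$

Hence $h(z^j)\le b$ for some $j$. As before, this $z^j$ is feasible and $0\le f(z^j)-f(x)=f_j(y_{+j})-f_j(x_{+j})$.

(ii) ⇒ (iii). The bounds $0\le x_i\le1$ can be written as constraints $G_\ell(x_{K_\ell})\le0$. The point $0$ is optimal for $P_a$ and therefore blockwise optimal.

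(iii) ⇒ (i). Farkas' lemma [Sch86, Section 7.3] states that if the system $M\lambda=d$, $\lambda\ge0$ has no solution, then some $u$ satisfies $M^\top u\ge0$ and $d^\top u<0$. Suppose that (i) fails. Apply the lemma to the incidence matrix $M$ of indices and blocks, with $d$ the all-ones vector $\mathbf 1$. We obtain $u\in\mathbb R^n$ with $\sum_{i\in I_j}u_i\ge0$ for all $j$ and $\mathbf 1^\top u<0$.

Set $\varepsilon:=-\mathbf 1^\top u/n>0$ and $a:=u+\varepsilon\mathbf 1$. Then $a^\top\mathbf 1=0$, so $\mathbf 1$ is feasible for $P_a$. Passing from $0$ to $\mathbf 1$ lowers each $f_j$ by $\sum_{i\in I_j}a_i\ge\varepsilon|I_j|>0$. Thus (iii) fails. $\square$

### 3.4 Matroids

For completeness we treat the other result highlighted in [JS18], its Theorem 24. A *matroid* on $E=\{1,\dots,n\}$ is a nonempty family of *independent* sets which is closed under taking subsets and has the augmentation property: if $S$ and $T$ are independent and $|S|<|T|$, then $S\cup\{e\}$ is independent for some $e\in T\setminus S$. Given $w\in\mathbb R^n$, we seek an independent set $A$ maximizing $w(A)=\sum_{e\in A}w_e$. Sets are identified with their incidence vectors, and $f=-w$.

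The algorithm in [JS18] may choose any optimal solution of a subproblem. With that freedom it can stop too early.

**Example 10.** Let $w=(1,1,2)$, and let the independent sets be those with at most one element. Start at $\{1\}$ and process the blocks in the order $\{2,3\},\{1,2\},\{1,3\}$. The first block allows no change. The second may switch to the equally heavy set $\{2\}$, after which the third allows no change. The round brings no improvement, so the algorithm stops at $\{2\}$ although $\{3\}$ is heavier.

The tie rule removes this difficulty.

**Theorem 11.** *Let every two-element subset of $E$ be a block. Then every blockwise optimal independent set has maximum weight. In particular, Algorithm BCD with the tie rule, started at an independent set, terminates with a global optimum.*

*Proof.* Let $A$ be blockwise optimal. No change of at most two elements gives a heavier independent set, since these elements lie in a common block. In particular, $A$ has no element of negative weight.

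For $S\subseteq E$ and $t>0$ write $S_t:=\{e\in S:w_e\ge t\}$. Let $B$ be independent and suppose that $|B_t|>|A_t|$. Then $A_t\cup\{e\}$ is independent for some $e\in B_t\setminus A_t$, and $e\notin A$ because $w_e\ge t$. Augment this set from $A$ until it has at least $|A|$ elements. The result arises from $A$ by adding $e$ and deleting at most one element, whose weight is below $t$. It is heavier than $A$, a contradiction.

So $|B_t|\le|A_t|$ for all $t>0$, and

$$w(B)\le\int_0^\infty|B_t|\,dt\le\int_0^\infty|A_t|\,dt=w(A).$$

The algorithm terminates because there are finitely many independent sets and every round except the last increases the weight. Its output is blockwise optimal. $\square$

## 4 Conclusion and further research

The theorem of Jäger and Schöbel reduces to one observation: with uniform structure and a single coupling inequality, at least one block can take over its part of any competing feasible solution without losing feasibility. For nonempty blocks, fractional partitions describe exactly how far uniformity can be relaxed.

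With two coupling inequalities the conclusion fails even for a partition, see Example 18 of [JS18]. It would be of interest to find conditions on several coupling constraints under which one block can always satisfy all of them at once.
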